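# A Staircase of Minimax Exponents for the Link Function in Generalized Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

We find the pointwise minimax exponent for the unknown link in a generalized varying coefficient model whose coefficients sum to one, allowing the covariates to stay away from the diagonal. The link has slope bounded below and Hölder smoothness s ≥ 1, the coefficients have Hölder smoothness r ≤ 1, and the errors need only have conditional mean zero and bounded variance. The design density is known or smooth, and is bounded above and below on a sufficiently long cylinder parallel to the diagonal. Boundary cases apart, the exponent is determined by an integer that records the additive relations in the cross-section of this cylinder. For sufficiently rough coefficients, translating a unit-ball cross-section away from the origin lowers the exponent in jumps, which occur at odd integer distances.

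## 1 Estimation Method

Consider n independent copies of (Y, X, U), where

$$Y=g\{\beta(U)^TX\}+\epsilon,\qquad E(\epsilon\mid X,U)=0,\tag{1}$$

with $X\in\mathbb R^p$, $p\ge2$, and $U\in[0,1]^d$. Kuruwita, Kulasekera & Gallagher (2011) take $d=1$ and estimate $g$ with two kernels, the second of which keeps only observations with $U$ near a chosen point. They establish consistency and note that it is lost if the second kernel is simply dropped. We ask how accurately any method can estimate a value of the link, say $g(0)$.

We keep the constraint $\beta_1(u)>0$, $\sum_l\beta_l(u)=1$. Put $q=p-1$, $T=X_1$, $Z=(X_2-X_1,\dots,X_p-X_1)^T$ and $b=(\beta_2,\dots,\beta_p)^T$. Then (1) becomes

$$Y=g\{T+b(U)^TZ\}+\epsilon.\tag{2}$$

Let $|b|\le B$, and let $(T,Z,U)$ have a density $f$ on $[-A,A]\times\mathcal Z\times[0,1]^d$, where $\mathcal Z\subset\mathbb R^q$ is bounded and open.

On the diagonal $Z=0$ the coefficients drop out of (2). Elsewhere, an error $e$ in an estimate of $b(u)$ multiplies the Fourier coefficient $G$ of $g$ at frequency $\omega$ by the unknown phase $\exp(\mathrm i\omega e^Tz)$. Averaging over $u$ can then erase all frequencies much larger than $1/|e|$. However, observations with nearly equal $U$ share nearly the same $e$, so their phases can cancel in a product. For example, if $z_1+z_2-z_3=0$, three such observations carry information on $G^2\bar G=|G|^2G$, which determines $G$.

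This leads to the following definition. A *relation* of length $j$ in $\mathcal Z$ is an identity $\sum_{i=1}^j\sigma_iz_i=0$ with $\sigma_i=\pm1$ and $z_i\in\mathcal Z$, repetitions allowed. Its *charge* is $\sum_i\sigma_i$. The *order* $k(\mathcal Z)$ is the least $k$ for which the charges of the relations of length at most $k$ have greatest common divisor one. It is finite, because $(j+1)z-j\{(1+1/j)z\}=0$ is a relation of charge one for $z\in\mathcal Z$ and large $j$.

Let $s\ge1$ and $0<r\le1$ be the smoothness of $g$ and $b$. Put $\gamma=d/r$ and

$$\rho(k)=\begin{cases}\dfrac{s}{2s+1},&\gamma\le2s-1,\\[2mm]\dfrac{s}{2+\gamma},&2s-1<\gamma\le k(2s-1),\\[2mm]\dfrac{s\{k+q/(2+\gamma)\}}{k(2s+1)+(k-1)\gamma+q},&\gamma>k(2s-1).\end{cases}\tag{3}$$

Conditions A1–A4 of Section 2 also require a link with slope bounded below, bounded conditional second moments, and a density bounded above and below on a sufficiently long cylinder. Under these conditions we prove that the minimax mean absolute error $R_n$ for $g(0)$ satisfies

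$$n^{-\rho\{k(\bar{\mathcal Z})\}-o(1)}\le R_n\le n^{-\rho\{k(\mathcal Z)\}+o(1)},\tag{4}$$

where $\bar{\mathcal Z}$ is the closure. The two orders agree for all translates of $\mathcal Z$ outside a nowhere dense set.

For example, take $p=2$, $d=1$, $s=1$ and $r=1/6$, and let $X_2-X_1$ range over $(z_0-1,z_0+1)$. The exponents are as follows.

| Centre $z_0$ | $[0,1)$ | $(1,3)$ | $(3,5)$ | $(5,\infty)$ |
|---|---|---|---|---|
| Order | 1 | 3 | 5 | 7 or more |
| Minimax exponent | 9/32 | 25/176 | 41/320 | 1/8 |

For smooth coefficients, Zhang, Li & Xia (2015) and Lin et al. (2022) estimate the link from the whole sample. Horowitz & Mammen (2007) obtain one-dimensional rates in models with unknown links and smooth components, corresponding to the first case of (3). Mammen, Rothe & Schienle (2012) analyze smoothing on an estimated covariate. We know of no earlier result for model (1) in which the optimal exponent depends on additive relations in the design.

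Our estimator borrows two ideas. Higher order U-statistics are used for rough nuisance functions by Robins et al. (2008). Products of Fourier coefficients remove unknown shifts in multi-reference alignment (Bandeira, Niles-Weed & Rigollet, 2020). In that problem the necessary order depends on the Fourier support of the signal. Here it depends on the support of the covariates, and the shifts at different observations are dependent.

To define the estimator, let $k=k(\mathcal Z)$ and put

$$\delta_n=n^{-1/(2+\gamma)},\quad F_j(h)=(nh^{2s+1})^jh^{\gamma(j-1)}(h/\delta_n)^q,\quad h_n=\max\{h\le\delta_n:F_k(h)\le1\}.\tag{5}$$

Since $F_k(\delta_n)=\delta_n^{k(2s-1)-\gamma}$, we have $h_n=\delta_n$ in the first two cases of (3). In the third case $F_k(h_n)=1$ and $F_{j+1}(h_n)/F_j(h_n)=nh_n^{2s+1+\gamma}\le\delta_n^{2s-1}$, so

$$F_j(h_n)\ge1\quad(1\le j\le k),\qquad nh_n^{2s+1}\ge1.\tag{6}$$

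In every case $n^{-\rho(k)}=\max\{n^{-1/(2s+1)},h_n\}^s$.

Fix a small $\alpha>0$ and split the data into subsamples $0,\dots,k$, each of size $n_1=\lfloor n/(k+1)\rfloor$. Partition $[0,1]^d$ into equal cubes with side of order $\delta_n^{1/r}$. Let $\varphi$ be a smooth probability density with compact support in $(-1,1)\times\mathcal Z$. For each cube $Q$, average

$$-|Q|^{-1}1\{U\in Q\}\,Y\,\nabla\varphi(T,Z)/f(T,Z,U)$$

over each of $\lceil n^\alpha\rceil$ equal groups from subsample 0. Let $(\hat a_0,\hat a)\in\mathbb R\times\mathbb R^q$ be the coordinatewise median of these averages. On $Q$, let $\hat b$ be the projection of $\hat a/\hat a_0$ on the ball of radius $B$, or zero if $\hat a_0=0$. For the remaining observations put

$$V=T+\hat b(U)^TZ,\qquad Y^*=Y1\{|V|\le1\}/f(T,Z,U).$$

Under our conditions the index lies in $[-2A,2A]$. In Sections 1 and 2 we therefore multiply $g$ by a fixed smooth cutoff equal to one on that interval, and write $g(t)=\int\tilde g(\omega)e^{\mathrm i\omega t}d\omega$. For a small $\eta>0$, let $\psi$ be smooth and even, with $\psi(w)=1$ for $|w|\le1$ and $\psi(w)=0$ for $|w|\ge1+\eta$. Define

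$$\chi(w)=[\psi\{w/(1+\eta)\}-\psi(w)]1\{w>0\},$$

$$S_\lambda=\int\tilde g(\omega)\psi(\omega/\lambda)d\omega,\qquad G_\lambda=\int\tilde g(\omega)\chi(\omega/\lambda)d\omega.$$

Then $S_{(1+\eta)\lambda}-S_\lambda=2\operatorname{Re}G_\lambda$.

Fix an integer $J\ge k/\alpha$. Call a smooth compactly supported function $K$ on $\mathbb R^q$ *extrapolating* if $\int KP=P(0)$ for all polynomials $P$ of degree less than $J$. Such a function exists with support in any given ball: multiply a bump function by a polynomial, found by inverting the Gram matrix. It satisfies

$$\int K(z)e^{\mathrm iy^Tz}dz=1+O(|y|^J).\tag{7}$$

Let $\lambda_0=n^{-2\alpha}\min\{1/\delta_n,n^{1/(2s+1)}\}$, and let $K_0$ be extrapolating with support in $\mathcal Z$. We estimate $S_{\lambda_0}$ by the average $\hat S$ of $Y^*H_0(V,Z)$ over subsample 1, where

$$H_0(v,z)=(2\pi)^{-1}K_0(z)\int\psi(\omega/\lambda_0)e^{-\mathrm i\omega v}d\omega.$$

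In the first two cases of (3) we take $\hat g(0)=\hat S$.

In the third case we also estimate $G_\lambda$ for each $\lambda=\lambda_0(1+\eta)^i\le1/h_n$, $i\ge0$. Subdivide the cubes into a total of $N\asymp(n^{-\alpha}h_n)^{-\gamma}$ equal cubic cells. Fix finitely many relations of length at most $k$ whose charges have greatest common divisor one.

For one such relation $\sum_{i\le j}\sigma_iz_i^*=0$, let $M(G)=G^{j_+}\bar G^{j_-}$, where $j_\pm$ count the signs. Take extrapolating kernels $K_1$, supported in the unit ball, and $K_i$ $(i\ge2)$, supported within distance $\eta$ of $z_i^*$. With $\tau=n^{-\alpha}\lambda_0/\lambda$, define

$$\begin{aligned}D(w,z)&=\frac{|w_1|^q}{\tau^q}K_1\Big(\tau^{-1}\sum_{i=1}^jw_iz_i\Big)\prod_{i=2}^jK_i(z_i)\prod_{i=1}^j\chi(\sigma_iw_i),\\H(v,z)&=(2\pi)^{-j}\int_{\mathbb R^j}D(\omega/\lambda,z)e^{-\mathrm i\omega^Tv}d\omega.\end{aligned}\tag{8}$$

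On the support of $D$ we have $w_i=\sigma_i+O(\eta)$, and the relation forces $z_1=z_1^*+O(\eta+\tau)$. We choose $\eta$ so that, for large $n$, every $z_i$ lies in a fixed compact subset of $\mathcal Z$. The estimate of $M(G_\lambda)$ is

$$\hat M=\frac{N^{j-1}}{n_1^j}\sum1\{U_1,\dots,U_j\text{ lie in one cell}\}\,H(V_1,\dots,V_j,Z_1,\dots,Z_j)\prod_{i=1}^jY_i^*,\tag{9}$$

where the sum is over tuples whose $i$th member comes from subsample $i$. Let $\hat G_\lambda$ minimize over $G\in\mathbb C$ the maximum, over the chosen relations, of $|\hat M-M(G)|^{1/j}$. Our estimator is

$$\hat g(0)=\hat S+2\sum_\lambda\operatorname{Re}\hat G_\lambda.$$

In all cases we truncate $\hat g(0)$ to $[-L,L]$, with $L$ as in A1 below. Section 2 proves the upper bound in (4), and Section 3 proves the lower bound.

## 2 Convergence Rate of the Link Function Estimator

We work under the following conditions, in which $B>0$ and $L$ is sufficiently large in terms of $A$ and $s$.

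**A1:** For some $s\ge1$, the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last is Hölder of order $s-\lceil s\rceil+1$ with constant $L$. Also $g'\ge1/L$ almost everywhere on $[-2A,2A]$.

The upper bound uses monotonicity only in Lemma 1.

**A2:** The coefficients sum to one, $\beta_1>0$, $|b|\le B$, and $|b(u)-b(u')|\le L|u-u'|^r$ for some $0<r\le1$.

When $d=1$, the value $r=1$ already gives the exponent $s/(2s+1)$ for known coefficients. Additional smoothness of $b$ then changes nothing.

**A3:** $E(\epsilon\mid X,U)=0$ and $E(Y^2\mid X,U)\le L$.

**A4:** The density $f$ is bounded away from zero and infinity on $[-A,A]\times\mathcal Z\times[0,1]^d$ and vanishes elsewhere, where $A\ge1+B\sup_{z\in\mathcal Z}|z|$.

We regard $f$ as fixed and known; Remark 1 treats an unknown smooth $f$. The minimax risk is $R_n=\inf\sup E|\hat g(0)-g(0)|$, with the infimum over all estimators and the supremum over all links, coefficients and error laws satisfying A1–A3.

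Constants $C$ may depend on $\alpha$, but not on $n$ or the unknown parameters. We write $x\lesssim y$ for $x\le Cn^{C_1\alpha}y$ with $C_1$ independent of $\alpha$. A quantity is *negligible* if it is smaller than every negative power of $n$.

**Lemma 1** Under A1–A4, the error $e=b-\hat b$ satisfies $\sup_u|e(u)|\le n^\alpha\delta_n$ with probability $1-O(n^{-1})$.

**PROOF :** The pilot is an average derivative estimator of the kind studied by Powell, Stock & Stoker (1989). By integration by parts, each group average has expectation

$$|Q|^{-1}\int_Q\kappa(u)\,(1,b(u))\,du,\qquad\kappa(u)=\int g'\{t+b(u)^Tz\}\varphi(t,z)\,dt\,dz\in[1/L,L].$$

The ratio of its two components is a weighted average of $b$ over $Q$, so it is within $C\delta_n$ of every value of $b$ on $Q$. Each coordinate of a group average has variance at most $Cn^\alpha/(n\delta_n^\gamma)=Cn^\alpha\delta_n^2$. By the inequalities of Chebyshev and Hoeffding, the medians are within $Cn^{\alpha/2}\delta_n$ of these expectations, except with probability $C\exp(-n^\alpha/C)$. A union bound over the cubes finishes the proof. □

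We now condition on subsample 0 and assume that the event of Lemma 1 holds. By A3 and A4, for any square integrable $\Phi$ that vanishes when $z\notin\mathcal Z$,

$$E\{Y^*\Phi(V,Z,U)\}=\int_{|v|\le1}\Phi(v,z,u)\,g\{v+e(u)^Tz\}\,dv\,dz\,du,\qquad E|Y^*\Phi(V,Z,U)|^2\le C\|\Phi\|_2^2.\tag{10}$$

Since the cut-off link is Lipschitz with bounded support,

$$\int(1+\omega^2)|\tilde g(\omega)|^2d\omega\le C,\qquad\int|\tilde g(\omega)|\,d\omega\le C.\tag{11}$$

**Lemma 2** Suppose A1–A4 hold and $\gamma>k(2s-1)$. For each chosen relation, of length $j$, and uniformly in $\lambda_0\le\lambda\le1/h_n$,

$$E|\hat M-M(G_\lambda)|^2\lesssim h_n^{2sj}.$$

**PROOF :** Here $\lambda_0=n^{-2\alpha}/\delta_n$, so $\lambda\tau=n^{-3\alpha}/\delta_n$ is a positive power of $n$. Each derivative of $D(\omega/\lambda,z)$ in $\omega$ contributes a factor $O\{1/(\lambda\tau)\}$. Plancherel's identity and integration by parts give, for every $a>0$,

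$$\|H\|_2^2\le C\lambda^j\tau^{-q},\qquad|H(v,z)|\le C_a\lambda^j\tau^{-q}(1+\lambda\tau|v|)^{-a}.$$

Thus the part of $H$ with $v\notin[-1,1]^j$ has negligible $L^2$ norm. By the Cauchy–Schwarz inequality we may ignore the restriction $|v|\le1$ in (10). Write

$$E|\hat M-M(G_\lambda)|^2=|E\hat M-M(G_\lambda)|^2+\operatorname{var}(\hat M)=I+II.$$

**Analysis of I**

Let $e_i=e(u_i)$. Up to a negligible term, $E\hat M$ is the average, over $u_1,\dots,u_j$ in a common cell, of

$$\int H(v,z)\prod_ig(v_i+e_i^Tz_i)\,dv\,dz=\int\prod_i\tilde g(\omega_i)\Big\{\int D(w,z)e^{\mathrm i\lambda\sum_iw_ie_i^Tz_i}dz\Big\}d\omega,$$

where $w=\omega/\lambda$. In the inner integral replace $z_1$ by $y=\tau^{-1}\sum_iw_iz_i$. The Jacobian cancels the first factor in (8), and the phase becomes

$$\lambda\tau e_1^Ty+\lambda\sum_{i\ge2}w_i(e_i-e_1)^Tz_i.$$

Lemma 1 gives $\lambda\tau|e_1|\le n^{-2\alpha}$. Since $\hat b$ is constant on a cell, A2 gives $\lambda|e_i-e_1|\le Cn^{-\alpha}$. The inner integral factorizes, and by (7) it equals

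$$\{1+O(n^{-\alpha J})\}\prod_i\chi(\sigma_iw_i).$$

Its leading term integrates to $M(G_\lambda)$. By (11) and (6), $I\le Cn^{-2k}\le Ch_n^{2sj}$.

**Analysis of II**

Write (9) as the average of a kernel $\mathcal H$, which includes the factor $N^{j-1}$. Group pairs of tuples by the set $\mathcal S$ of positions at which they agree. This gives

$$II\le\sum_{\mathcal S\ne\emptyset}n_1^{-|\mathcal S|}E\big|E(\mathcal H\mid\text{observations in }\mathcal S)\big|^2.$$

Let $l=|\mathcal S|$, and let $H_{\mathcal S}$ be the integral of $H\prod_{i\notin\mathcal S}g(v_i+e_i^Tz_i)$ over the variables $(v_i,z_i)$ with $i\notin\mathcal S$. In each $v_i$, the function $H$ contains only frequencies of modulus at least $\lambda$. By (11), the corresponding part of $g$ has $L^2$ norm at most $C/\lambda$. Hence

$$\|H_{\mathcal S}\|_2\le C\lambda^{-(j-l)}\|H\|_2.$$

The conditional expectation vanishes unless the $U_i$, $i\in\mathcal S$, share a cell, and such configurations have volume $N^{1-l}$. When they do, it is $N^{l-1}\prod_{i\in\mathcal S}Y_i^*$ times an average of functions $H_{\mathcal S}$. By (10), its second moment is at most $CN^{l-1}\lambda^{-2(j-l)}\|H\|_2^2$. Therefore

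$$II\le C\lambda^j\tau^{-q}\sum_{l=1}^jn^{-l}N^{l-1}\lambda^{-2(j-l)}.\tag{12}$$

The ratio of each term to the next is $n/(N\lambda^2)\le Cn^{1+4\alpha}\delta_n^{2+\gamma}=Cn^{4\alpha}$. Using the last term, $\lambda\le1/h_n$ and (6), we get

$$II\lesssim(nh_n)^{-j}h_n^{-\gamma(j-1)}(\delta_n/h_n)^q=h_n^{2sj}/F_j(h_n)\le h_n^{2sj}.\qquad\square$$

The next lemma is where the greatest common divisor enters.

**Lemma 3** For all $G,G'\in\mathbb C$,

$$|G-G'|\le C\max|M(G)-M(G')|^{1/j},$$

where the maximum is over the chosen relations.

**PROOF :** By symmetry, scaling and rotation, we may take $G=1$ and $G'=x\zeta$ with $0\le x\le1$ and $|\zeta|=1$. A relation of length $j$ and charge $a$ has $M(G')=x^j\zeta^a$. Let $\Delta=\max|1-x^j\zeta^a|\le2$. Then $1-x\le1-x^j\le\Delta$, and $|1-\zeta^a|\le2\Delta$ for every chosen charge $a$.

An integer combination of these charges equals one, so $|1-\zeta|\le C\Delta$. Thus $|G-G'|\le C\Delta$. The claim follows because $y\le2y^{1/j}$ for $0\le y\le2$. □

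**THEOREM 1** Under A1–A4, with $k=k(\mathcal Z)$ and any sufficiently small $\alpha>0$,

$$\sup E|\hat g(0)-g(0)|\lesssim n^{-\rho(k)}.$$

**PROOF :** Because of the truncation, failure of the event in Lemma 1 contributes $O(n^{-1})$. The inverse Fourier transform of $\psi$ decreases rapidly, integrates to one and has all higher moments zero. Taylor's formula therefore gives $|S_\lambda-g(0)|\le C\lambda^{-s}$.

Up to a negligible term, (10) gives

$$E\hat S=\int\tilde g(\omega)\psi(\omega/\lambda_0)K_0(z)e^{\mathrm i\omega e(u)^Tz}\,dz\,du\,d\omega.$$

Since $\lambda_0|e|\le n^{-\alpha}$, this equals $S_{\lambda_0}+O(n^{-1})$ by (7) and (11). Also $\operatorname{var}(\hat S)\le C\lambda_0/n$. In the first two cases of (3), the risk is thus at most $C\{\lambda_0^{-s}+(\lambda_0/n)^{1/2}\}\lesssim n^{-\rho(k)}$.

In the third case, $\lambda_0/n\le1/(nh_n)\le h_n^{2s}$ by (6). The definition of $\hat G_\lambda$, Lemma 3 and subadditivity of $y^{1/j}$ give

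$$|\hat G_\lambda-G_\lambda|\le C\max|\hat M-M(G_\lambda)|^{1/j}.$$

Lemma 2 and Jensen's inequality yield $E|\hat G_\lambda-G_\lambda|\lesssim h_n^s$. There are $O(\log n)$ values of $\lambda$. Finally, $S_{\lambda_0}+2\sum_\lambda\operatorname{Re}G_\lambda=S_{\lambda'}$ for some $\lambda'>1/h_n$, and this is within $Ch_n^s$ of $g(0)$. □

**Remark 1** Theorem 1 also holds if $f$ is unknown but infinitely differentiable on $[-A,A]\times\mathcal Z\times[0,1]^d$. Apply a boundary-corrected kernel density estimator of high order to one further subsample. With probability $1-O(n^{-1})$ it satisfies $|f/\hat f-1|\le n^{\alpha-1/2}$ on the compact set where weights are used. Replacing $f$ by $\hat f$ then perturbs the function $g\{v+e(u)^Tz\}$ in (10) by $O(n^{\alpha-1/2})$.

For small $\alpha$ this is smaller than both $\delta_n$ and $1/\lambda$, so Lemma 1 and (12) remain valid. The additional bias of $\hat M$ is at most $C\|H\|_2n^{\alpha-1/2}\lambda^{-(j-1)}$, whose square is at most $Cn^{2\alpha}$ times the term $l=1$ of (12). The additional squared bias of $\hat S$ is at most $Cn^{2\alpha}\lambda_0/n$.

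## 3 Optimality of the Link Function Estimator

We show that a high frequency perturbation of the link can be rotated in phase without detection. In this section $k=k(\bar{\mathcal Z})$, and $h_n$ is defined by (5) with this $k$.

By the definition of $k$, some integer $m\ge2$ divides the charge of every relation in $\bar{\mathcal Z}$ of length less than $k$. By compactness, there is $\eta>0$ such that

$$\Big|\sum_{i=1}^jw_iz_i\Big|\ge\eta\quad\text{if }j<k,\ z_i\in\bar{\mathcal Z},\ 1\le|w_i|\le1+\eta,\ m\nmid\sum_i\operatorname{sign}(w_i).\tag{13}$$

Fix $\alpha>0$ and put

$$a_1=n^{-\alpha}\delta_n,\qquad a_2=n^{-\alpha}h_n,\qquad h=n^{-2\alpha}h_n,\qquad\ell_\iota=a_\iota^{1/r}\quad(\iota=1,2).$$

Then

$$h\le a_2\le a_1,\qquad n\ell_1^da_1^2\le n^{-2\alpha}.\tag{14}$$

Let $g_0$ be a fixed smooth compactly supported function equal to $t/(8A)$ on $[-2A,2A]$. Let $\chi_0$ be a smooth probability density supported in $[1,1+\eta]$. For a small constant $c>0$ and each $m$th root of unity $\zeta$, define the real function

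$$g_\zeta=g_0+\zeta\nu_++\bar\zeta\nu_-,\qquad\nu_\pm(t)=ch^s\int\chi_0(\pm w)e^{\mathrm iwt/h}dw.$$

These links satisfy A1, and $g_\zeta(0)=2ch^s\operatorname{Re}\zeta$.

Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{x\in\mathbb Z^d}\phi(\cdot-x)=1$. We draw the coefficients from the two-scale prior

$$b(u)=c\sum_{\iota=1}^2a_\iota\sum_{x\in\mathbb Z^d}\xi_{\iota x}\,\phi(u/\ell_\iota-x),$$

where the $\xi_{\iota x}$ are independent with a common smooth symmetric density supported in the unit ball of $\mathbb R^q$. Layer $\iota$ is bounded by $ca_\iota$ and has Lipschitz constant at most $Cca_\iota/\ell_\iota$. Hence every realization satisfies A2 for small $c$ and large $n$.

Given the covariates and $b$, let $Y\in\{-1,1\}$ have mean $g_\zeta\{T+b(U)^TZ\}$. Take a Poisson number of observations with mean $2n$. Let $P_\zeta$ be the law of the data after averaging over $b$, and let $P_\zeta^W$ be the law of the observations with $U\in W$. We write $\mathsf H^2(P,P')=1-\int(dP\,dP')^{1/2}$ for the squared Hellinger distance.

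**Lemma 4** If $W$ has volume at most $C_0\ell_1^d$, then

$$\mathsf H^2(P_\zeta^W,P_{\zeta'}^W)\le Cn^{-\alpha}\ell_1^d,$$

where $C$ depends on $W$ only through $C_0$.

**PROOF :** Take as reference the law $P_*$ on $W$ under which $Y$ has mean $g_0(T)$. Given $b$, the likelihood ratio is the product of $1+\tilde Y\mu_\zeta$ over the observations, where

$$\tilde Y=\frac{Y}{1+Yg_0(T)},\qquad\mu_\zeta=\frac{b(U)^TZ}{8A}+(\zeta\nu_++\bar\zeta\nu_-)\{T+b(U)^TZ\}.$$

Under $P_*$, the variable $\tilde Y$ has conditional mean zero and variance $1/\{1-g_0(T)^2\}$. Let $\Lambda$ be the measure with density $2nf/(1-g_0^2)$ on $\{u\in W\}$. By (14),

$$|\mu_\zeta|\le Ca_1,\qquad\|\mu_\zeta\|_\Lambda^2\le Cn^{-2\alpha}.\tag{15}$$

Let $\mathcal L_\zeta$ be the likelihood ratio averaged over $b$. Let $\bar{\mathcal L}$ be its average over all $m$ roots, with corresponding law $\bar P$. At every covariate value, $\mu_\zeta$ has mean zero when averaged over both $b$ and $\zeta$. If there are $n_W$ observations in $W$, Jensen's inequality and $\log(1+y)\ge y-y^2$ for small $|y|$ give $\bar{\mathcal L}\ge\exp(-Ca_1^2n_W)$.

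The count $n_W$ is Poisson with mean $o(a_1^{-2})$, so the event $n_W>a_1^{-2}$ has negligible probability. Up to a negligible term, therefore,

$$\mathsf H^2(P_\zeta^W,\bar P)\le CE_*(\mathcal L_\zeta-\bar{\mathcal L})^2=C\sum_{l\ge1}\frac1{l!}\Big\|E_b\mu_\zeta^{\otimes l}-\frac1m\sum_{\zeta'}E_b\mu_{\zeta'}^{\otimes l}\Big\|_{\Lambda^{\otimes l}}^2.\tag{16}$$

The equality follows by expanding the Poisson identity $E_*\prod(1+\tilde Y\mu)(1+\tilde Y\mu')=\exp\langle\mu,\mu'\rangle_\Lambda$. By (15), the terms beyond some fixed $l_0$ sum to at most $Cn^{-\alpha}\ell_1^d$.

For $l\le l_0$, expand the tensor power. A term with oscillating factors $\nu_{\sigma_1},\dots,\nu_{\sigma_j}$ carries the coefficient $\zeta^{\sum_i\sigma_i}$, so it cancels in (16) when $m$ divides $\sum_i\sigma_i$. It remains to bound the squared norms of

$$\mathcal T=E_b\Big[\prod_{i\le j}\nu_{\sigma_i}\{t_i+b(u_i)^Tz_i\}\prod_{j<i\le l}b(u_i)^Tz_i\Big],\qquad m\nmid\sum_{i\le j}\sigma_i.$$

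The density of $\Lambda$ is at most $Cn$. Extending $t_1,\dots,t_j$ to the real line and using Plancherel's identity gives

$$\int|\mathcal T|^2dt_1\cdots dt_j\le Ch^{(2s+1)j}\int_{\sigma_iw_i\in[1,1+\eta]}|\Gamma|^2dw,$$

where

$$\Gamma=E_b\Big[\exp\Big(\mathrm i\sum_{\iota,x}\xi_{\iota x}^Ty_{\iota x}\Big)\prod_{i>j}b(u_i)^Tz_i\Big],\qquad y_{\iota x}=\frac{ca_\iota}{h}\sum_{i\le j}w_i\,\phi(u_i/\ell_\iota-x)\,z_i.$$

The product in $\Gamma$ is a polynomial in the $\xi_{\iota x}$. It and its derivatives are $O(a_1^{l-j})$ on their support. Integration by parts in a single $\xi_{\iota x}$ therefore yields, for every $a>0$,

$$|\Gamma|\le C_aa_1^{l-j}\big(1+\max_{\iota,x}|y_{\iota x}|\big)^{-a}.\tag{17}$$

At most $2^dj$ of the vectors $y_{\iota x}$ in each layer are nonzero.

Join $i,i'\le j$ when $|u_i-u_{i'}|_\infty<2\ell_2$, and call the connected components clusters. Write $\|\mathcal T\|^2=I+II$, where $I$ is the integral over configurations in which every cluster has fewer than $k$ members.

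**Analysis of I**

Some cluster $\mathcal C$ has $m\nmid\sum_{i\in\mathcal C}\sigma_i$. A bump of the second layer that is nonzero at a point of $\mathcal C$ vanishes at the points of all other clusters. Since the bumps form a partition of unity, the sum of $y_{2x}$ over these bumps is

$$cn^\alpha\sum_{i\in\mathcal C}w_iz_i.$$

By (13), $\max_x|y_{2x}|\ge n^\alpha/C$. Thus (17) shows that $I$ is negligible.

**Analysis of II**

Here $j\ge k$, and $(u_1,\dots,u_j)$ lies in a set of volume at most $C\ell_1^{d(j-k+1)}\ell_2^{d(k-1)}$. Summing over the first layer gives

$$\max_x|y_{1x}|\ge\frac{a_1}{Ch}\Big|\sum_{i\le j}w_iz_i\Big|.$$

Hence (17) gives $\int|\Gamma|^2dz_1\le Ca_1^{2(l-j)}(h/a_1)^q$. Collecting the factors,

$$II\le C\ell_1^d\,\big\{(nh^{2s+1})^ka_2^{\gamma(k-1)}(h/a_1)^q\big\}\,(n\ell_1^dh^{2s+1})^{j-k}(n\ell_1^da_1^2)^{l-j}.$$

The last two factors are at most one by (14). The expression in braces is at most $n^{-\alpha}F_k(h_n)\le n^{-\alpha}$. Thus (16) is at most $Cn^{-\alpha}\ell_1^d$, and the triangle inequality through $\bar P$ finishes the proof. □

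The bumps in the prior overlap, so data from neighbouring regions are dependent. The next lemma shows that the local bounds can still be added. Its proof adapts the information percolation argument of Polyanskiy & Wu (2020) and the Hellinger subadditivity argument of Daskalakis & Pan (2017).

We use the following strong data processing inequality for mutual information $\mathcal I$; see Polyanskiy & Wu (2017). If $\Theta\to\Xi\to O$ is a Markov chain, and the conditional laws of $O$ given any two values of $\Xi$ are within total variation distance $\vartheta$, then $\mathcal I(\Theta;O)\le\vartheta\,\mathcal I(\Theta;\Xi)$.

**Lemma 5** For any two $m$th roots of unity, $\mathsf H^2(P_\zeta,P_{\zeta'})\to0$.

**PROOF :** Partition $[0,1]^d$ by a grid of mesh $2\ell_1$ and order the resulting $O(\ell_1^{-d})$ blocks arbitrarily. Measure distance between blocks by the maximum norm of their grid indices. Two blocks affected by the same $\xi_{\iota x}$ are at distance at most one.

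Fix an integer $R$ and a block, and work under either hypothesis. Let $O_0$ be the data in that block, and let $O_i$ be the data in earlier blocks at distance exactly $i$. Let $\Xi_i$ be the collection of prior variables affecting any block at distance at least $i$.

Given $b$, the Kullback–Leibler divergence of the data within distance $R$ from the reference law is at most $\|\mu_\zeta\|_\Lambda^2\le Cn^{-2\alpha}$. By Pinsker's inequality, each channel $\Xi_i\to O_i$, $i\le R$, has $\vartheta\le Cn^{-\alpha}$.

Put $\mathcal I_i=\mathcal I(O_0;\Xi_{i+1}\mid O_1,\dots,O_i)$. The same divergence bound gives $\mathcal I_0\le1$ for large $n$. The collection $\Xi_{i+1}$ is part of $\Xi_i$ and is independent of $(O_0,\dots,O_{i-1})$. Hence

$$\begin{aligned}\mathcal I_i&\le\mathcal I(O_0;\Xi_{i+1},O_i\mid O_1,\dots,O_{i-1})\\&=\mathcal I(O_0;O_i\mid\Xi_{i+1},O_1,\dots,O_{i-1})\\&\le\vartheta\,\mathcal I(O_0;\Xi_i\mid\Xi_{i+1},O_1,\dots,O_{i-1})\le\vartheta\,\mathcal I_{i-1}.\end{aligned}$$

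The earlier data at distance greater than $R$ are generated from $\Xi_{R+1}$. Consequently

$$\mathcal I(O_0;\text{all earlier data}\mid O_1,\dots,O_R)\le\vartheta^R.\tag{18}$$

Let $\pi$ and $\pi'$ be the densities of all earlier data under the two hypotheses. Let $Q$ and $Q'$ be the conditional laws of $O_0$ given those data, and let $Q_R$ and $Q_R'$ be its conditional laws given only $O_1,\dots,O_R$. Adding the current block increases the squared Hellinger distance by

$$\int(\pi\pi')^{1/2}\mathsf H^2(Q,Q')\le3\int(\pi\pi')^{1/2}\{\mathsf H^2(Q,Q_R)+\mathsf H^2(Q_R,Q_R')+\mathsf H^2(Q_R',Q')\}.$$

The squared Hellinger distance is at most one and at most the Kullback–Leibler divergence. By the Cauchy–Schwarz inequality and (18), the first and third integrals are each at most $\vartheta^{R/2}$.

In the middle integral, the Cauchy–Schwarz inequality allows us to replace $\pi,\pi'$ by their marginals on $O_1,\dots,O_R$. The result is the increase in squared distance when $O_0$ is added to these data alone. It is therefore at most $\mathsf H^2(P_\zeta^W,P_{\zeta'}^W)$, where $W$ is the union of the blocks within distance $R$.

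Summing over blocks and applying Lemma 4 gives

$$\mathsf H^2(P_\zeta,P_{\zeta'})\le Cn^{-\alpha}+C\ell_1^{-d}n^{-\alpha R/2}.$$

This tends to zero for a sufficiently large fixed $R$. □

**THEOREM 2** Under A1–A4, with $k=k(\bar{\mathcal Z})$, for every $\alpha>0$ there is $c_\alpha>0$ such that, for large $n$,

$$R_n\ge c_\alpha n^{-\rho(k)-2s\alpha}.$$

The bound remains true if the response is restricted to be binary, or to be bounded and continuously distributed.

**PROOF :** The Poisson sample contains at least $n$ observations with probability tending to one. Lemma 5 therefore implies that the mixtures for samples of size $n$ have total variation distance tending to zero. For $\zeta=1$ and $\zeta'=e^{2\pi\mathrm i/m}$, the values of $g(0)$ differ by $2ch^s\{1-\cos(2\pi/m)\}$. Le Cam's two-point argument gives $R_n\ge c_\alpha n^{-2s\alpha}h_n^s$.

Next take $b=0$ and the links $g_0\pm(\nu_++\nu_-)$, now with $h=n^{-1/(2s+1)}$. The Kullback–Leibler divergence between the two samples is at most $Cnh^{2s+1}=C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $R_n\ge n^{-s/(2s+1)}/C$. The maximum of the two bounds proves the claim.

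Both constructions have binary responses. Adding independent uniform noise on $[-1,1]$ makes the responses continuous, preserves A3, and cannot increase either distance. □

Since $\alpha$ is arbitrary, Theorems 1 and 2 prove (4).

**Corollary 1** Assume A1–A4, and let $\mathcal Z$ be the open unit ball of a norm, translated to have centre $z_0$. If $\|z_0\|$ is not an odd integer, then

$$R_n=n^{-\rho(k)+o(1)},$$

where $k$ is the least odd integer greater than $\|z_0\|$. The exponent drops strictly as $\|z_0\|$ crosses an odd integer $j$ if and only if $j<\gamma/(2s-1)$.

**PROOF :** The signed sums of length $j$ and charge $a$ fill the open ball of radius $j$ about $az_0$. A relation of this type exists exactly when $|a|\,\|z_0\|<j$. Greatest common divisor one requires an odd charge, and hence an odd length greater than $\|z_0\|$. Every such length admits charge one. For the closed ball the strict inequality becomes weak, so the two orders agree and (4) applies.

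If $\gamma\le j(2s-1)$, then $\rho(j)=\rho(j+2)$ by (3). Otherwise the root $h$ of $F_j(h)=1$ is polynomially smaller than $\delta_n$, and $F_{j+2}(h)\le\delta_n^{4s-2}$. Thus (5) gives a polynomially larger $h_n$ at order $j+2$ than at order $j$. □

**Remark 2** For a general $\mathcal Z$, the signed sums of a given length and charge $a\ne0$ form an open set. The orders of $\mathcal Z+z_0$ and its closure can differ only if $-az_0$ lies on the boundary of such a set. Only finitely many lengths matter when $z_0$ is bounded, so the exceptional translates form a nowhere dense set.

The order need not be odd. A sufficiently small neighbourhood of $\{1,-2,10,-30\}$ has charges $0,\pm3$ up to length three and acquires charge four at length four. Its order is four.

**Remark 3** We have not determined the factor $n^{o(1)}$, or the exponent at those exceptional translates where the two sides of (4) differ. The lower bound is a worst case over the error laws allowed by A3 and is not asserted for errors known to be Gaussian. The constraint of unit length, in place of unit sum, defines a different model and is not treated here.
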